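# Collaborative PAC Learning under Local Realizability Is a Turán Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players learn one classifier that has small error on each of their distributions. Nguyen and Zakynthinou showed that if a hypothesis from a class of VC dimension $d$ fits all the players, then $\tilde O((d+k)/\epsilon)$ samples suffice, matching the bound known for personalized classifiers. We determine how far this assumption can be weakened. Suppose only that every $r$ players have a common perfect hypothesis. For $r\ge2$, a perfect single classifier still exists.

If $r\ge d+1$, their bound continues to hold. If $2\le r\le d$, the worst-case sample complexity is $\mathrm{ex}(k,r,d)/\epsilon$ up to logarithmic factors, where $\mathrm{ex}(k,r,d)$ is the largest number of edges in a multigraph on $k$ vertices in which no $r$ vertices span more than $d$ edges. For $r=2$ this is about $k$ times the cost of learning all the tasks separately. For $r=d=5,8,14$ it grows as $k^{3/2}$, $k^{4/3}$ and $k^{6/5}$, respectively. The same threshold $r=d+1$ governs the approximation factor in the non-realizable setting.

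## 1 Introduction

Collaborative PAC learning, introduced by Blum et al. [6], asks how much data several learners can save by working together. Each of $k$ players has a distribution over labeled examples. An algorithm samples from the players adaptively, and every player must end with error at most $\epsilon$. In the *personalized* variant each player may receive its own classifier. In the *centralized* variant one classifier must serve everybody.

The standard assumption is realizability: one hypothesis in a class $\mathcal F$ of VC dimension $d$ has zero error for all players. Learning the tasks separately takes $\tilde O(dk/\epsilon)$ samples. Blum et al. reduced this to $\tilde O((d+k)/\epsilon)$, with an extra factor of $\ln k$ in the centralized variant. Nguyen and Zakynthinou [17], and independently Chen, Zhang and Zhou [8], removed that factor. Algorithm R1 of [17] finds a single classifier with probability $1-\delta$ from
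$$O\Big(\frac{\ln k}{\epsilon}\Big(d\ln\frac1\epsilon+k\ln\frac k\delta\Big)\Big)$$
samples. Only logarithmic factors can be gained here. Near-optimal rates are now also known for randomized classifiers that compete with the best hypothesis in $\mathcal F$ [13, 18, 20, 21].

The assumption leaves much more room. It may be that any few hospitals in a large network can share a linear classifier, although the whole network cannot. Call an instance *$r$-wise realizable* if every $r$ players have a common hypothesis with zero error. The case $r=1$ allows unrelated tasks, and $r=k$ is the assumption of [17]. Already for $r=2$ no two players disagree on a label, so a perfect single classifier exists. However, every member of $\mathcal F$ may have error $1$ on some player, and then the results above give no guarantee.

In this work, we determine the sample complexity for every $r\ge 2$, up to logarithmic factors.

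- If $r\ge d+1$, the bound of [17] holds unchanged (Theorem 2).
- If $2\le r\le d$, the worst-case sample complexity is $\tilde\Theta(\mathrm{ex}(k,r,d)/\epsilon)$ (Theorems 1 and 2). The lower bound applies to improper and randomized classifiers, and a version of it holds for halfspaces.
- For all fixed $2\le r\le d$, a single classifier needs $\Omega(k^{1+2/d}/\epsilon)$ samples, while personalized classifiers need $\tilde O(k/\epsilon)$. For $r=2$ and $d\ge\ln(k/\delta)$, the sample complexity is $\Theta(dk^2/\epsilon)$ with no logarithmic gap (Theorems 3 and 4).
- In the non-realizable setting, the best approximation factor is $\Theta(k/r)$ for $r\le d$ and is bounded independently of $k$ for $r>d$ (Theorem 5).

The closest earlier relaxation is that of Deng and Qiao [10], who assume that a few hypotheses together cover the players and allow different players to receive different classifiers. Their lower bounds, like the lower bound of [21] for proper learners, stop at the cost of learning the tasks separately. Ours exceed that cost by a factor of up to $k$. When the marginal distributions are known, Mansour, Mohri and Rostamizadeh [15] show how to combine personalized classifiers into one. Our lower bounds show that, with unknown marginals, combining them can be the expensive step.

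We use several existing ideas. Our notion of shattering is modeled on the Natarajan dimension [16]. The main upper bound combines Algorithm R1, learners for partial concept classes [1, 3], and a counting argument of Alon et al. [2]. The quadratic rate has an analogue in all-pairs multiclass classification [9]. The extremal problem goes back to Erdős [11] and Brown, Erdős and Sós [7], and our estimates of $\mathrm{ex}$ follow from classical graph theory. What is new is its equivalence with the learning problem.

## 2 Model

Let $\mathcal X$ be a finite set; none of our bounds depends on its size. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. The players have distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$, and $\mathrm{err}_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. For a randomized classifier, the probability includes its randomness. For $2\le r\le k$, let
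$$\mathrm{OPT}_r=\max_{S\subseteq[k],\ 1\le|S|\le r}\ \min_{f\in\mathcal F}\ \max_{i\in S}\ \mathrm{err}_{D_i}(f).$$
Thus $\mathrm{OPT}_k$ is the benchmark of [17], and an instance is $r$-wise realizable when $\mathrm{OPT}_r=0$.

We write $m_{\mathcal F}=m_{\mathcal F}(k,r,\epsilon,\delta)$ for the least number of samples with which an algorithm can, on every $r$-wise realizable instance and with probability at least $1-\delta$, return one classifier with error at most $\epsilon$ for all players. Our lower bounds allow this classifier to be randomized, and our algorithms return deterministic ones. The notation $\tilde O$ hides factors polylogarithmic in $d$, $k$, $1/\epsilon$ and $1/\delta$.

A *graph* is a multigraph on the vertex set $[k]$, with loops allowed. The two ends of an edge $e$ are named $e(0)$ and $e(1)$. A set of vertices *spans* the edges that have both ends in it. A graph is *$(r,d)$-sparse* if no set of at most $r$ vertices spans more than $d$ edges, and $\mathrm{ex}(k,r,d)$ is the largest number of edges in such a graph.

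A labeling $\sigma\in\{0,1\}^E$ of the edges gives each edge $e$ to the player $e(\sigma_e)$, which we call its *owner*. We say that $\mathcal F$ *$r$-shatters* the graph if there are distinct points $(x_e)_{e\in E}$ with the following property: for every $\sigma$ and every set $S$ of at most $r$ players, some $f\in\mathcal F$ satisfies
$$f(x_e)=\sigma_e\quad\text{for all edges $e$ with } e(\sigma_e)\in S.$$
Let $\dim_{k,r}(\mathcal F)$ be the largest number of edges in an $r$-shattered graph.

An edge spanned by $S$ has its owner in $S$ under every labeling. Hence the points of these edges are shattered in the usual sense, and
$$\dim_{k,r}(\mathcal F)\le \mathrm{ex}(k,r,d).\tag{1}$$

## 3 Sample complexity lower bounds for the locally realizable setting

In our hard instances the points are the edges of a bipartite graph. The players on one side label their edges $1$, and the players on the other side label theirs $0$. Each edge is secretly given to one of its two ends. Personalized learning is trivial, but a single classifier has to find the owners of most edges. The main task is to make this instance $r$-wise realizable without raising the VC dimension above $d$.

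**Theorem 1.** *Let $2\le r\le\min\{d,k\}$, $\epsilon\le1/16$ and $\delta\le1/8$.*

*(a) There is a class $\mathcal F$ of VC dimension at most $d$ with $m_{\mathcal F}=\Omega(\mathrm{ex}(k,r,d)/\epsilon)$, where the constant is absolute.*

*(b) Halfspaces on a suitable finite subset of $\mathbb R^{d+4r}$ have $m_{\mathcal F}\ge(\mathrm{ex}(k,r,d)-k)/(128\epsilon)$.*

We need two lemmas. The first turns an $r$-shattered graph into a lower bound.

**Lemma 1.1.** *Let $\epsilon\le1/16$ and $\delta\le1/8$. If $\mathcal F$ $r$-shatters a graph with $N$ edges, then $m_{\mathcal F}\ge(N-k)/(128\epsilon)$. If, in addition, all hypotheses vanish on some point $x_0$, then $m_{\mathcal F}\ge N/(128\epsilon)$.*

*Proof.* Assume $N\ge1$. We first give every player a default example. If $x_0$ is available, we use $(x_0,0)$ for everybody and call all edges *free*.

Otherwise, go through the players in order. If player $i$ has an incident edge $e$ that is not yet reserved, it reserves $e$. We fix $\sigma_e$ so that $e(\sigma_e)=i$ and make $(x_e,\sigma_e)$ its default. A player that finds no such edge borrows the default of a player that did. The unreserved edges are free, and none of them is incident to a borrowing player.

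Let $n$ be the number of free edges. It suffices to prove $m_{\mathcal F}\ge n/(128\epsilon)$. Let $n_i$ count the pairs $(e,b)$ with $e$ free and $e(b)=i$, so that $\sum_i n_i=2n$. Set $p=16\epsilon$, and choose the labels $\sigma_e$ of the free edges independently and uniformly.

The distribution $D_i^\sigma$ puts mass $p/n_i$ on $(x_e,\sigma_e)$ for each free edge owned by $i$, and puts the remaining mass on the default example. This instance is $r$-wise realizable by the definition of $r$-shattering, applied after replacing each borrowing player by its lender.

Let $R_i=\mathbb E_\sigma D_i^\sigma$. If $n_i=0$, then $D_i^\sigma=R_i$. Otherwise, $R_i$ puts mass $p/(2n_i)$ on each of $n_i$ examples and mass $1-p/2$ on the default. Therefore, for every $\sigma$,
$$\mathrm{KL}(D_i^\sigma\,\|\,R_i)\le\chi^2(D_i^\sigma\,\|\,R_i)\le\frac p2+\frac{(p/2)^2}{1-p/2}\le p.$$
Consider a correct algorithm that draws at most $m$ samples, and let $Z$ be its transcript, including its random bits. We compare the law of $Z$ given $\sigma$ with its law when the players have distributions $R_1,\dots,R_k$. The chain rule gives $I(\sigma;Z)\le pm$.

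Let $g$ be the returned classifier, and let $\hat\sigma_e$ be its prediction on $x_e$. Given $g$ and $\sigma$,
$$p\sum_{e\text{ free}}\Pr[\hat\sigma_e\ne\sigma_e]\le\sum_i n_i\,\mathrm{err}_{D_i^\sigma}(g).$$
When the algorithm succeeds, the right side is at most $2n\epsilon=pn/8$. The overall expected number of wrong predictions is thus at most $n/8+\delta n\le n/4$. Let $h$ be the binary entropy in nats. Applying Fano's inequality to each bit and using the concavity of $h$, we get
$$I(\sigma;Z)\ge n\big(\ln2-h(1/4)\big)\ge n/8.$$
Hence $m\ge n/(8p)=n/(128\epsilon)$. ∎

The second lemma strengthens sparsity on small sets at the cost of a constant factor.

**Lemma 1.2.** *Let $2\le r\le\min\{d,k\}$. There is a bipartite graph with at least $\mathrm{ex}(k,r,d)/42$ edges in which*
$$\text{every set $U$ of at most $r$ vertices spans at most } |U|+d-r \text{ edges.}\tag{2}$$

*Proof.* Let $y=kd/r$, and take an $(r,d)$-sparse graph with $\mathrm{ex}(k,r,d)$ edges. Delete its loops, of which there are at most $\lceil k/r\rceil d\le2y$. Then delete the edges of all components with fewer than $r$ vertices. These components can be packed into sets of size at most $r$, all but one of which have size more than $r/2$. So this step deletes at most $(2k/r+1)d\le3y$ edges.

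The remaining graph satisfies (2). If $U$ spans no edge, this follows from $d\ge r$. Otherwise $U$ meets a component with at least $r$ vertices, so we can grow it to size $r$ by adding one neighbor at a time. This adds at least $r-|U|$ spanned edges, and the total is at most $d$.

A path on $[k]$ with every edge repeated $\lfloor d/r\rfloor$ times also satisfies (2), since $|U|d/r\le|U|+d-r$. It has at least $y/4$ edges. The larger of the two graphs has at least $\max\{\mathrm{ex}(k,r,d)-5y,\ y/4\}\ge\mathrm{ex}(k,r,d)/21$ edges. A maximum cut keeps at least half of them. ∎

*Proof of Theorem 1.* (a) Take the graph of Lemma 1.2, with sides $V_0$ and $V_1$, and name the ends of each edge so that $e(b)\in V_b$. Let $\mathcal X=E\cup\{x_0\}$. A function $f$ belongs to $\mathcal F$ if $f(x_0)=0$ and there is a set $S$ of at most $r$ vertices, called a *witness*, such that
$$f(e)=0\ \text{ whenever } e(1)\notin S,\qquad f(e)=1\ \text{ whenever } e(1)\in S\text{ and }e(0)\notin S.\tag{3}$$
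The values on the edges spanned by $S$ are unrestricted.

This class $r$-shatters the graph. Given $\sigma$ and $S$, take the function with witness $S$ that agrees with $\sigma$ on the edges spanned by $S$. Every other edge with owner in $S$ has its other end outside $S$, and (3) gives it the correct label. Part (a) now follows from Lemma 1.1 and the next claim.

**Claim 1.1.** *The VC dimension of $\mathcal F$ is at most $d$.*

*Proof of Claim 1.1.* A shattered set cannot contain $x_0$, so it is a set of edges $E'$. Consider the subgraph formed by these edges and their ends. We choose an owner for each edge, one component at a time.

- If the component contains a cycle, possibly two parallel edges, choose owners so that every vertex owns an edge. This can be done by orienting edges around the cycle and then outward from it.
- If the component is a tree, root it at a vertex of $V_0$ and give every edge to its end farther from the root.

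These choices define a labeling of $E'$. Let $f\in\mathcal F$ realize it, with witness $S$. Every vertex of the subgraph in $V_1$ owns an edge labeled $1$, so it lies in $S$ by the first condition of (3). Every non-root vertex of the subgraph in $V_0$ owns an edge labeled $0$ whose other end is in $S$, so it lies in $S$ by the second condition.

Let $U$ be the set of vertices in components with a cycle, and let $t$ be the number of edges in tree components. The trees have $t$ non-root vertices, so $|U|+t\le r$. By (2),
$$|E'|\le(|U|+d-r)+t\le d.\qquad\blacksquare$$

(b) Take any $(r,d)$-sparse graph. Choose vectors $u_e\in\mathbb R^d$, any $d$ or fewer of which are linearly independent, and set
$$x_e=\big(e(0),e(0)^2,\dots,e(0)^{2r},\ e(1),e(1)^2,\dots,e(1)^{2r},\ u_e\big).$$
Given $\sigma$ and $S$, let $q(z)=\prod_{i\in S}(z-i)^2$. Since $S$ spans at most $d$ edges, there is a vector $v$ such that, on these edges, $\langle v,u_e\rangle$ is positive when $\sigma_e=1$ and negative when $\sigma_e=0$. Scale $v$ so that $|\langle v,u_e\rangle|<1$ for all edges.

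The expression $q(e(0))-q(e(1))+\langle v,u_e\rangle$ is an affine function of $x_e$. It has the correct sign on the edges spanned by $S$. It is positive if only $e(1)$ lies in $S$, and negative if only $e(0)$ does. So halfspaces $r$-shatter the graph, and Lemma 1.1 applies. ∎

## 4 Sample complexity upper bounds for the locally realizable setting

We give two algorithms. Algorithm L1 matches the lower bound up to logarithmic factors for all $r$. Algorithm L2 removes these factors for $r=2$.

Algorithm R1 of [17] uses realizability only to learn a mixture of the players in each round. In our setting a mixture need not be realizable by $\mathcal F$, so we enlarge the class. Call a set of labeled examples *admissible* if each example can be assigned an owner in $[k]$ so that the examples of any $r$ owners are consistent with a member of $\mathcal F$.

Since $r\ge2$, an admissible set never gives a point both labels, so it is a partial function on $\mathcal X$. Let $\mathcal P$ be the class of these partial functions. It depends only on $\mathcal F$, $k$ and $r$. Its VC dimension $V$ is the largest size of a set of points all of whose labelings are admissible. Let $\mathcal L$ be the learner for $\mathcal P$ from Lemma 2.1 below.

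> **Algorithm L1**
>
> 1. Set $w_i=1$ for all $i$, $t=5\lceil\log_2k\rceil$ and $\delta'=\delta/(2t)$.
> 2. For $j=1,\dots,t$:
>    - Run $\mathcal L$ on the mixture proportional to $\sum_iw_iD_i$, with error $\epsilon/96$ and failure probability $\delta'$, to get $f_j$.
>    - Draw $O(\ln(k/\delta')/\epsilon)$ samples from each $D_i$. Double $w_i$ if the error of $f_j$ on them exceeds $\epsilon/8$.
> 3. Return the majority vote of $f_1,\dots,f_t$.

**Theorem 2.** *For any $\epsilon,\delta\in(0,1)$ and any $r$-wise realizable instance, with probability at least $1-\delta$ Algorithm L1 returns a classifier with error at most $\epsilon$ for all players. It uses*
$$O\Big(\frac{\ln k}{\epsilon}\Big(\dim_{k,r}(\mathcal F)\ln^2k+k\ln\frac k\delta\Big)\Big)$$
*samples. If $r\ge d+1$, it uses $O\big(\frac{\ln k}{\epsilon}\big(d+k\ln\frac k\delta\big)\big)$ samples.*

For $r\le d$ a path is $(r,d)$-sparse, so $\mathrm{ex}(k,r,d)\ge k-1$. By (1), Theorems 1 and 2 therefore agree up to a factor of $O(\ln^3k)$ when $\delta\ge1/\mathrm{poly}(k)$.

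The proof uses the following theorem of Aden-Ali et al. [1], which sharpens a result of Alon et al. [3], together with a bound on $V$.

**Lemma 2.1** ([1])**.** *For every class of partial functions of VC dimension $V$, there is a learner with the following guarantee. Given $O((V+\ln(1/\delta))/\epsilon)$ samples from a distribution supported on the labeled examples of some member of the class, it returns a total classifier with error at most $\epsilon$, with probability at least $1-\delta$.*

**Lemma 2.2.** *We have $V=O(\dim_{k,r}(\mathcal F)\ln^2k)$. If $r\ge d+1$, then $V\le d$.*

*Proof.* If $r\ge d+1$, an admissible set of $d+1$ examples has at most $r$ owners, so it is consistent with a member of $\mathcal F$. Hence $\mathcal P$ does not shatter $d+1$ points.

For the general bound, let $\Delta=\dim_{k,r}(\mathcal F)$, and let $X$ be a set of $n\ge1$ points shattered by $\mathcal P$. Each point of $X$ receives both labels from $\mathcal F$, so $\Delta\ge1$. We may assume $n\ge\Delta$. For every $\sigma\in\{0,1\}^X$, fix an assignment of owners $c_\sigma:X\to[k]$ showing that $\sigma$ is admissible.

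Consider graphs whose edges are points of $X$. Such a graph is a set $E\subseteq X$ together with ends $e(0),e(1)\in[k]$ for each $e\in E$. Say that $A\subseteq\{0,1\}^X$ *generates* the graph if, for every $\tau\in\{0,1\}^E$, some $\sigma\in A$ satisfies
$$\sigma_e=\tau_e\quad\text{and}\quad c_\sigma(e)=e(\tau_e)\qquad\text{for all }e\in E.$$
Let $N(A)$ be the number of graphs generated by $A$. A generated graph is $r$-shattered by $\mathcal F$, so it has at most $\Delta$ edges. Thus
$$N(A)\le\sum_{j\le\Delta}\binom njk^{2j}\le\Big(\frac{3nk^2}{\Delta}\Big)^{\Delta}.\tag{4}$$

We next bound $N$ from below. For a point $x$ and players $a_0,a_1$, let
$$A_b=\{\sigma\in A:\ \sigma_x=b,\ c_\sigma(x)=a_b\}.$$
A graph generated by $A_0$ or $A_1$ is generated by $A$ and does not contain $x$. If it is generated by both, then adding the edge $x$ with ends $a_0,a_1$ gives another graph generated by $A$. Therefore
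$$N(A)\ge N(A_0)+N(A_1).\tag{5}$$

Suppose $|A|\ge2^{n/2}$. By subadditivity of entropy, some coordinate $x$ of a uniform member of $A$ has at least half a bit of entropy. Each value then occurs at $x$ in at least a tenth of $A$. Taking the most frequent owner for each value gives $|A_0|,|A_1|\ge|A|/(10k)$.

Starting from the full cube, we can repeat this split to depth at least $n/(2\log_2(10k))$. All resulting sets are nonempty, so each generates the empty graph. By (4) and (5),
$$\frac{n}{2\log_2(10k)}\le\log_2N(\{0,1\}^X)\le\Delta\log_2\frac{3nk^2}{\Delta}.$$
So $u=n/\Delta$ satisfies $u\le2\log_2(10k)\log_2(3k^2u)$, which gives $u=O(\ln^2k)$. ∎

*Proof of Theorem 2.* The union of the supports of $D_1,\dots,D_k$ is admissible, since we can assign each example to a player whose support contains it. Hence Lemma 2.1 applies to every mixture. The rest is the analysis of R1 in [17], which we recall.

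By Chernoff bounds and a union bound, the following holds in all rounds with probability at least $1-\delta$. The classifier $f_j$ has error at most $\epsilon/96$ on the mixture, every player with error above $\epsilon/6$ has its weight doubled, and no player with error at most $\epsilon/12$ does.

By Markov's inequality, at most $1/8$ of the total weight is doubled in each round. The final total is therefore at most $k(9/8)^t$. Each weight is doubled at most $\log_2k+0.17t<0.4t$ times, so for each player the number $b$ of classifiers with error above $\epsilon/6$ is below $0.4t$. A mistake of the majority is a mistake of at least $t/2-b$ of the other $t-b$ classifiers. Its error is thus at most
$$\frac{t-b}{t/2-b}\cdot\frac\epsilon6\le\epsilon.$$
Each round uses $O((V+k\ln(k/\delta))/\epsilon)$ samples, and Lemma 2.2 completes the proof. ∎

Our second algorithm learns a very accurate classifier for every pair of players. It combines them by a max–min formula, a standard device for interpolating from pairs (see, e.g., [4]).

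> **Algorithm L2**
>
> 1. Draw $n=O(k(d+\ln(k/\delta))/\epsilon)$ samples from each player.
> 2. For all $i\le j$, use them to simulate $n$ samples from $(D_i+D_j)/2$. Run the learner of Lemma 2.1 for $\mathcal F$, with error $\epsilon/(2k)$ and failure probability $\delta/k^2$, to get $f_{ij}=f_{ji}$.
> 3. Return $f(x)=\max_i\min_jf_{ij}(x)$.

**Theorem 3.** *For every $r\ge2$, Algorithm L2 shows that $m_{\mathcal F}=O(k^2(d+\ln(k/\delta))/\epsilon)$.*

*Proof.* By a union bound, with probability at least $1-\delta$ we have $\mathrm{err}_{D_i}(f_{ij})\le\epsilon/k$ for all $i$ and $j$. Fix $i$, and suppose $f_{ij}(x)=y$ for all $j$. If $y=1$, the $i$-th minimum is $1$, so $f(x)=1$. If $y=0$, the $j$-th minimum is at most $f_{ji}(x)=0$ for every $j$, so $f(x)=0$. Therefore
$$\mathrm{err}_{D_i}(f)\le\sum_j\mathrm{err}_{D_i}(f_{ij}),\tag{6}$$
which is at most $\epsilon$. ∎

## 5 Explicit sample complexity bounds

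We now evaluate the extremal function. By Theorems 1 and 2, dividing each estimate by $\epsilon$ gives the corresponding estimate of the worst-case sample complexity, up to logarithmic factors.

**Theorem 4.** *Let $2\le r\le\min\{d,k\}$.*

*(a) With absolute constants,*
$$\Omega\big(d\,(k/r)^{2-(r-2)/d}\big)\le\mathrm{ex}(k,r,d)\le2d\,(k/r)^2.$$
*The upper bound is tight up to a constant if $d\ge\lfloor r^2/4\rfloor$ or $d\ge r\ln k$.*

*(b) For fixed $r$ and $d$ with $d<\lfloor r^2/4\rfloor$, we have $\mathrm{ex}(k,r,d)=O(k^{2-r/(3d)})$.*

*(c) For a fixed integer $\ell\ge1$ and $r=d\in\{3\ell-1,3\ell,3\ell+1\}$, we have $\mathrm{ex}(k,r,d)=O(k^{1+1/\ell})$. This is tight for $\ell\in\{1,2,3,5\}$.*

We use three classical facts.

**Lemma 4.1.** *The following hold for simple graphs on $k$ vertices, with all other parameters fixed.*

*(i) A graph without $K_{t,s}$, where $t\le s$, has $O(k^{2-1/t})$ edges* [14].

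*(ii) For $\ell\ge2$, a graph in which no two vertices are joined by three internally disjoint paths of length $\ell$ has $O(k^{1+1/\ell})$ edges* [12].

*(iii) For $\ell\in\{2,3,5\}$, there are graphs of girth at least $2\ell+2$ with $\Omega(k^{1+1/\ell})$ edges* [5, 19].

*Proof of Theorem 4.* (a) A uniformly random set of $r$ vertices spans any given edge with probability at least $(r/k)^2/2$. This gives the upper bound.

For the lower bound we use the deletion method, as in [7]. Let $s=k/r$, $\gamma=2-(r-2)/d$ and $Y=3^{-4}ds^\gamma$. Draw $\lfloor Y\rfloor$ edges with independent uniform ends. The expected number of sets of $d+1$ edges spanned by $r$ vertices is at most
$$\binom kr\binom{\lfloor Y\rfloor}{d+1}s^{-2(d+1)}\le(3s)^r\Big(\frac{3Y}{ds^2}\Big)^{d+1}=3^{r-3d-3}s^\gamma\le\frac Y2.$$
Deleting one edge from each such set gives $\mathrm{ex}(k,r,d)\ge Y/2-1$. Since also $\mathrm{ex}(k,r,d)\ge1$, we get $\mathrm{ex}(k,r,d)\ge Y/4$.

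If $d\ge r\ln k$, then $s^\gamma=\Omega(s^2)$. If $d\ge\lfloor r^2/4\rfloor$, take a balanced complete bipartite graph and repeat each edge $\lfloor d/\lfloor r^2/4\rfloor\rfloor$ times. It is $(r,d)$-sparse and has $\Omega(ds^2)$ edges.

(b) A sparse graph has at most $dk$ loops and multiplicities at most $d$, so it suffices to bound the underlying simple graph. Let $t$ be the least positive integer with $t(r-t)>d$. Then $t\le r/2$ and $(t-1)r/2\le d$, so $t\le3d/r$. The graph contains no $K_{t,r-t}$, and Lemma 4.1(i) applies.

(c) The case $\ell=1$ follows from (a), so let $\ell\ge2$. Three internally disjoint paths of length $\ell$ with common ends have $3\ell-1\le r$ vertices and $3\ell$ edges. By (2) with $d=r$, the graph of Lemma 1.2 contains no such paths. Its multiplicities are bounded, so Lemma 4.1(ii) gives the upper bound.

For the lower bound, take a graph of girth at least $2\ell+2$. A subgraph with more edges than vertices contains two distinct cycles. If they share at most one vertex, they cover at least $4\ell+3$ vertices. Otherwise their union contains three internally disjoint paths with common ends. Any two of these paths have total length at least $2\ell+2$, so the three have at least $3\ell+3$ edges and $3\ell+2$ vertices.

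In both cases the subgraph has more than $r$ vertices. The graph is therefore $(r,r)$-sparse, and Lemma 4.1(iii) applies. ∎

## 6 Approximation factors for the non-realizable setting

Algorithm NR1 of [17] guarantees error $(2+\alpha)\mathrm{OPT}_k+\epsilon$. We ask whether a multiple of the smaller benchmark $\mathrm{OPT}_r$ can be achieved. The answer again changes between $r=d$ and $r=d+1$.

**Theorem 5.** *Let $2\le r\le k$.*

*(a) Some classifier has error at most $(4k/r)\,\mathrm{OPT}_r$ for all players. If $r\le d$, there are a class of VC dimension at most $d$ and an instance with $\mathrm{OPT}_r\le2r/k$ on which every classifier, even a randomized one, has error at least $1/2$ for some player.*

*(b) If $r\ge d+1$, some classifier has error at most $(d+1)2^{d+1}\,\mathrm{OPT}_r$ for all players.*

*(c) If $r\ge Cd$ for a large enough absolute constant $C$, then $\tilde O((d+k)/\epsilon)$ samples suffice to find, with probability at least $1-\delta$, a classifier with error at most $25\,\mathrm{OPT}_r+\epsilon$ for all players.*

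Parts (b) and (c) share a lemma.

**Lemma 5.1.** *Let $Q$ be a distribution on triples $(i,x,y)$ with $Q(i,x,y)\le w_iD_i(x,y)/\theta$, where $w$ is a probability vector and $\theta>0$. A sample $T$ of fixed size at most $r$ from $Q$ satisfies $\mathbb E\min_{f\in\mathcal F}\mathrm{err}_T(f)\le\mathrm{OPT}_r/\theta$.*

*Proof.* For each set $S$ of at most $r$ players, fix $f_S\in\mathcal F$ with error at most $\mathrm{OPT}_r$ on all of them. Classify $T$ by $f_S$, where $S$ is the set of players that appear in $T$. Condition on all triples but one, and let $S'$ be their set of players. The remaining example is misclassified with probability at most $\sum_iw_i\,\mathrm{err}_{D_i}(f_{S'\cup\{i\}})/\theta\le\mathrm{OPT}_r/\theta$. ∎

*Proof of Theorem 5.* (a) Split the players into at most $4k/r$ groups of size at most $\lfloor r/2\rfloor$. For groups $a$ and $b$, choose $f_{ab}=f_{ba}$ with error at most $\mathrm{OPT}_r$ on every player in either group. The argument for (6) shows that $\max_a\min_bf_{ab}$ has the stated error.

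For the lower bound, let $n=\lfloor k/2\rfloor$ and $\mathcal X=[n]^2$. Each row has a player that is uniform on it with label $1$, and each column has a player that is uniform on it with label $0$. If $k$ is odd, repeat one player. Every classifier has average error exactly $1/2$ over the $2n$ row and column players.

Let $\mathcal F$ consist of the indicators of unions of at most $r$ rows, so its VC dimension is at most $r$. Given at most $r$ players, take the union of their rows. Its error on each of them is at most $(r-1)/n\le2r/k$.

(b) Let $\beta$ be the smallest worst-player error of a randomized classifier. Predicting its more likely label gives a deterministic classifier with error at most $2\beta$. We may assume $\beta>0$. By the minimax theorem, some mixture $D=\sum_iw_iD_i$ has $\sum_x\min_yD(x,y)=\beta$. Define
$$Q(i,x,y)=\frac{\min_{y'}D(x,y')}{2\beta}\cdot\frac{w_iD_i(x,y)}{D(x,y)},$$
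with value $0$ when $D(x,y)=0$. This distribution satisfies Lemma 5.1 with $\theta=2\beta$, and under it $y$ is uniform and independent of $x$.

Any sequence of $d+1$ points has a labeling that $\mathcal F$ does not realize. So, with probability at least $2^{-(d+1)}$, every hypothesis makes a mistake on a sample of size $d+1$ from $Q$. Lemma 5.1 gives
$$\frac{2^{-(d+1)}}{d+1}\le\frac{\mathrm{OPT}_r}{2\beta},$$
as required.

(c) Let $\epsilon'=\epsilon/6$, $\theta=10\,\mathrm{OPT}_r+\epsilon'$ and $t=\lceil6\ln(k/\epsilon')\rceil$. Let $\mathcal F'$ be the class of majority votes of $t$ members of $\mathcal F$. By Sauer's lemma, its VC dimension $d'$ is $O(dt\ln t)$. We show that some member of $\mathcal F'$ has error at most $\theta+\epsilon'$ for all players. We may assume $\theta\le1$.

Consider any mixture of conditional distributions $D_i(\cdot\mid B)$, where each $B$ is a set of examples with $D_i(B)\ge\theta$. It satisfies Lemma 5.1, so the best empirical error on $r$ samples is at most $1/10$ in expectation. For $r\ge Cd$, the VC theorem bounds the expected uniform deviation by $1/10$. Hence some member of $\mathcal F$ has error at most $1/5$ on the mixture.

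By the minimax theorem, one distribution $\pi$ over $\mathcal F$ has expected error at most $1/5$ on every such $D_i(\cdot\mid B)$. The examples on which $\pi$ errs with probability above $1/5$ therefore have mass below $\theta$ for every player. On any other example, the majority of $t$ independent draws from $\pi$ errs with probability at most $\exp(-0.18t)\le\epsilon'/k$, by Hoeffding's inequality. Summing over the players shows that some majority has error at most $\theta+\epsilon'$ for all of them.

Finally, run NR1 on $\mathcal F'$ with $\alpha=1/2$ and accuracy $\epsilon'$. By [17, Theorem 3], it uses $O\big(\frac{\ln k}{\epsilon'}\big(d'\ln\frac1{\epsilon'}+k\ln\frac k\delta\big)\big)$ samples. With probability at least $1-\delta$, its error is at most $2.5(\theta+\epsilon')+\epsilon'=25\,\mathrm{OPT}_r+\epsilon$ for all players. ∎

## 7 Discussion

Table 1 compares the two variants of the model under $r$-wise realizability. The personalized bounds come from splitting the players into $\lceil k/r\rceil$ groups and running R1 on each group.

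**Table 1.** Worst-case sample complexity, omitting $1/\epsilon$ and logarithmic factors.

| Regime | Personalized (upper bound) | Centralized |
|---|---|---|
| $r\ge d+1$ | $d+k$ | $d+k$ |
| $r\le d$, with $d\ge\lfloor r^2/4\rfloor$ or $d\ge r\ln k$ | $dk/r$ | $d(k/r)^2$ |
| fixed $r\le d<\lfloor r^2/4\rfloor$ | $k$ | between $k^{2-(r-2)/d}$ and $k^{2-r/(3d)}$ |
| $r=d\in\{5,6,7\}$ | $k$ | $k^{3/2}$ |
| $r=d\in\{8,9,10\}$ | $k$ | $k^{4/3}$ |
| $r=d\in\{14,15,16\}$ | $k$ | $k^{6/5}$ |

The guarantee of [17] thus needs agreement only among every $d+1$ players. For fixed $d\ge2$, agreement among every $d$ players is not enough: a single classifier then costs polynomially more than learning every task separately.

Our results also describe individual classes. By Lemma 1.1 and Theorem 2, every $\mathcal F$ has sample complexity $\dim_{k,r}(\mathcal F)/\epsilon$, up to logarithmic factors and an additive $\tilde O(k/\epsilon)$. Determining the remaining worst-case exponents is equivalent to determining the corresponding Turán exponents. For example, the Erdős girth conjecture asserts Lemma 4.1(iii) for every $\ell$, and it would make Theorem 4(c) tight for all $r=d$.

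Three gaps remain. The general upper and lower bounds differ by a factor of $O(\ln^3k)$. We do not claim that Algorithm L1 is efficient given an empirical risk minimization oracle for $\mathcal F$. For $d<r<Cd$, Theorem 5 shows that a classifier with an approximation factor independent of $k$ exists, but it gives no sample bound for finding one.
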